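\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gr}{{\rm gph\,}\widehat N_\Gamma}
\newcommand{\xb}{\bar x}\newcommand{\yb}{\bar y}\newcommand{\zb}{\bar z}
\newcommand{\yba}{\bar y^\ast}\newcommand{\lb}{\bar\lambda}
\newcommand{\Lb}{\bar\Lambda}
\newcommand{\I}{{\cal I}}\newcommand{\J}{{\cal J}}\newcommand{\B}{{\cal B}}
\newcommand{\Ot}{\widetilde\Omega}\newcommand{\Rt}{\widetilde R}
\newcommand{\Tl}{T^{\rm lin}}\newcommand{\Tt}{\widetilde T^{\rm lin}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dist}[1]{{\rm d}(#1)}
\newcommand{\skalp}[1]{\langle #1\rangle}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\title{Spurious solutions and constraint qualifications for the KKT
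reformulation of mathematical programs with equilibrium constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider mathematical programs with equilibrium constraints whose lower
level feasible set is given by a metrically subregular system of $C^2$
inequalities. When multipliers are not unique, the KKT reformulation may have
spurious local solutions, and it may violate constraint qualifications. We
show that both defects are governed by one combinatorial condition on the
lower level active sets. If it holds, the two formulations agree as to local
solutions, metric subregularity and the Abadie condition, at every multiplier.
If it fails and the equilibrium is amply parameterized, then spurious
solutions occur, and at no multiplier does the KKT system have an error bound
of exponent greater than $1/2$. For analytic lower level constraints, the
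Abadie condition at a single multiplier then already implies metric
subregularity at all multipliers.
\end{abstract}

\section{Introduction}
Hierarchical models in engineering and economics often lead to a mathematical
program with equilibrium constraints
\[
\mbox{(MPEC)}\qquad \min_{x,y}\ F(x,y)\quad\mbox{s.t.}\quad
0\in\phi(x,y)+\widehat N_\Gamma(y),\quad G(x,y)\le0 .
\]
Here $\widehat N_\Gamma$ is the regular normal cone to
$\Gamma:=\{y\in\R^m\mid g(y)\le0\}$, the maps $\phi:\R^n\times\R^m\to\R^m$ and
$G:\R^n\times\R^m\to\R^p$ are $C^1$, and $g:\R^m\to\R^q$ is $C^2$. In practice
one usually adds the multipliers as variables and solves
\begin{align*}
\mbox{(MPCC)}\qquad \min_{x,y,\lambda}\ F(x,y)\quad\mbox{s.t.}\quad
&h(x,y,\lambda):=\phi(x,y)+\nabla g(y)^T\lambda=0,\\
&0\le\lambda\perp g(y)\le0,\quad G(x,y)\le0 .
\end{align*}

Gfrerer and Ye \cite{GY} give two reasons for avoiding (MPCC) when multipliers
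are not unique. The first, observed for bilevel programs by Dempe and Dutta
\cite{DD}, is that a local solution of (MPCC) need not yield a local solution
of (MPEC). The second concerns constraint qualifications. The MPCC version of
the Mangasarian--Fromovitz condition (MFCQ) always fails
\cite[Proposition 5]{GY}. In \cite[Examples 1 and 2]{GY} even the Guignard
condition fails for (MPCC), while (MPEC) satisfies the metric subregularity
constraint qualification (MSCQ).

These difficulties have been treated separately, by sufficient conditions and
counterexamples. Adam, Henrion and Outrata \cite{AHO} showed that MSCQ for the
two formulations is equivalent under linear independence of the active lower
level gradients (LICQ), but not under lower level MFCQ. Henrion, Outrata and
Surowiec \cite{HOS} obtained MSCQ for the complementarity system from the
calmness of subsystems of the constraints. Inner semicontinuity of the
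multiplier mapping excludes spurious solutions, see Benko and Mehlitz
\cite{BM}. A property of this type is assumed in the recent second-order
theory \cite{BGYZZ}, and weaker continuity properties of the multiplier mapping
are studied in \cite{Be}. Optimality conditions that need no constraint
qualification for (MPCC) are derived in \cite{GY2}.

The aim of this paper is to decide whether the two difficulties are related,
and to identify the lower level systems for which they arise. Assuming only
MSCQ for $g(y)\le0$, we show that the answer is given by the following
\emph{active set condition} (ASC):
\begin{quote}
every active index set that occurs near the reference point of $\Gr$ is the
active index set of a critical direction in the linearized constraints.
\end{quote}
ASC is strictly weaker than the constant rank constraint qualification (CRCQ)
of Janin \cite{Ja}. Under ASC the two formulations agree as to local solutions,
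MSCQ and the Abadie condition, whatever $\phi$, $G$ and the multiplier are
(Theorem \ref{ThSuff}). Conversely, for an ample parameterization, ASC is
equivalent to the absence of spurious solutions, to MSCQ for (MPCC) at one
multiplier, and to an error bound of any order better than the square root
(Theorem \ref{ThMain}). For analytic $g$ it is also equivalent to the Abadie
condition (Theorem \ref{ThAbadie}). Moreover, every analytic system violating
ASC is the lower level of an MPEC with affine $F$ and $\phi$ that passes the
test for MSCQ in \cite{GY}, but whose reformulation has a spurious solution
violating the Guignard condition (Theorem \ref{ThGuignard}).

Section 2 fixes the setting and recalls what we need from \cite{GY}. Section 3
analyzes ASC. Its sufficiency is proved in Section 4 and its necessity in
Section 5.

Our notation follows \cite{GY,RW}. Thus $T_S$, $\widehat N_S$ and $N_S$ are the
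tangent, regular normal and limiting normal cones to $S$, $S^\circ$ is the
polar cone, $\dist{\cdot,S}$ is the distance function and $\B$ is the closed
unit ball. We write $z=(x,y)$ and $t_+=\max\{t,0\}$. For an index set $J$, the
subscript $J$ selects components or rows, and $1_J\in\R^q$ is the indicator
vector. We put $\I(y):=\{i\mid g_i(y)=0\}$ and
$I^+(\lambda):=\{i\mid\lambda_i>0\}$. The letter $C$ denotes constants that may
change from line to line.

\section{Basic notions and auxiliary results}
Let $\Omega$ and $\Ot$ be the feasible sets of (MPEC) and (MPCC). We fix
$\zb=(\xb,\yb)\in\Omega$ and put $\yba:=-\phi(\zb)$. \emph{Throughout the paper
we assume MSCQ for the lower level}, that is,
$\dist{y,\Gamma}\le C\norm{g(y)_+}$ near $\yb$. Constraints inactive at $\yb$
have zero multipliers nearby, so we delete them and assume $g(\yb)=0$. For
$y\in\Gamma$ let
\[
\Lambda(y,y^\ast):=\{\lambda\in\R^q_+\mid\nabla g(y)^T\lambda=y^\ast,\
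I^+(\lambda)\subset\I(y)\},\qquad K(y,y^\ast):=T_\Gamma(y)\cap\{y^\ast\}^\perp .
\]
We abbreviate $\Lb:=\Lambda(\yb,\yba)$, $A:=\nabla g(\yb)$ with rows $a_i^T$,
and $H_\lambda:=\nabla^2(\lambda^Tg)(\yb)$. The critical cone is
$K:=K(\yb,\yba)=\{v\mid Av\le0,\ \skalp{\yba,v}=0\}$.

The residuals of the two constraint systems are
\begin{align*}
R(z)&:=\dist{(y,-\phi(z)),\Gr}+\norm{G(z)_+},\\
\Rt(z,\lambda)&:=\norm{h(z,\lambda)}+\rho(y,\lambda)+\norm{G(z)_+},\qquad
\rho(y,\lambda):=\textstyle\sum_i|\min\{-g_i(y),\lambda_i\}| .
\end{align*}
The linearized cone $\Tl$ of (MPEC) consists of the $(u,v)$ with
\begin{equation}\label{EqLinG}
\nabla G(\zb)(u,v)\in T_{\R^p_-}(G(\zb))
\end{equation}
and $(v,-\nabla\phi(\zb)(u,v))\in T_{\Gr}(\yb,\yba)$. Given $\lb\in\Lb$, the
linearized cone $\Tt$ of (MPCC) consists of the $(u,v,\mu)$ with
\eqref{EqLinG}, $v\in K$, $\nabla\phi(\zb)(u,v)+H_{\lb}v+A^T\mu=0$ and
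\begin{equation}\label{EqLinMu}
\mu_i\ge0,\quad \mu_i\,a_i^Tv=0\qquad(i\notin I^+(\lb)).
\end{equation}

\begin{definition}
MPEC-MSCQ holds at $\zb$ if $\dist{z,\Omega}\le CR(z)$ near $\zb$, and MPEC-ACQ
holds if $T_\Omega(\zb)=\Tl$. MPCC-MSCQ holds at $(\zb,\lb)$ if
$\dist{(z,\lambda),\Ot}\le C\Rt(z,\lambda)$ near $(\zb,\lb)$. MPCC-ACQ holds if
$T_{\Ot}(\zb,\lb)=\Tt$, and MPCC-GCQ holds if these two cones have the same
polar.
\end{definition}
By \cite[Proposition 3]{GY}, MPEC-MSCQ is the property studied in that paper.
Tangent cones are always contained in linearized cones, MSCQ implies ACQ, and
ACQ implies GCQ.

\begin{definition}
The reformulation is \emph{faithful} at $(z,\lambda)\in\Ot$ if, for every
$C^\infty$ objective $F$ for which $(z,\lambda)$ is a local solution of (MPCC),
$z$ is a local solution of (MPEC).
\end{definition}
The ``if'' part of the next lemma is well known, cf.\ \cite{BM}.

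\begin{lemma}\label{LemFaith}
The reformulation is faithful at $(z,\lambda)$ if and only if
$\dist{\lambda,\Lambda(y',-\phi(z'))}\to0$ as $z'\to z$ in $\Omega$.
\end{lemma}
\begin{proof}
Under the limit relation, all points of $\Omega$ near $z$ lift to points of
$\Ot$ near $(z,\lambda)$, which gives faithfulness. If it fails, there are
$\varepsilon>0$ and points $z_k\to z$ of $\Omega$ outside the closed set
$\{z'\mid\exists\lambda'\in\lambda+\varepsilon\B:(z',\lambda')\in\Ot\}$. Like
every closed set, this is the zero set of a $C^\infty$ function $F\le0$. Then
$(z,\lambda)$ solves (MPCC) locally, but $F(z_k)<0=F(z)$.
\end{proof}

\begin{theorem}[{\cite[Proposition 4, Lemma 2, Theorems 3--5]{GY}}]\label{ThGY}
There is $\kappa>0$ such that (a) and (b) hold for all $(y,y^\ast)\in\Gr$ with
$y$ near $\yb$.
\begin{itemize}
\item[(a)] $N_\Gamma(y)=\widehat N_\Gamma(y)$ and
$\Lambda(y,y^\ast)\cap\kappa\norm{y^\ast}\B\ne\emptyset$.
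\item[(b)] For $v\in K(y,y^\ast)$, the set $\Lambda(y,y^\ast;v)$ of maximizers
of $v^T\nabla^2(\lambda^Tg)(y)v$ over $\lambda\in\Lambda(y,y^\ast)$ is
nonempty. Further,
\[
T_{\Gr}(y,y^\ast)=\{(v,v^\ast)\mid\exists\lambda\in\Lambda(y,y^\ast;v):
v^\ast\in\nabla^2(\lambda^Tg)(y)v+N_{K(y,y^\ast)}(v)\},
\]
and each of these tangents satisfies
$\dist{(y+tv,y^\ast+tv^\ast),\Gr}=o(t)$ as $t\downarrow0$.
\item[(c)] If $G$ is absent and $\nabla_y\phi(\zb)+H_\lambda$ is positive
definite for every extreme point $\lambda$ of $\Lb$, then MPEC-MSCQ holds at
$\zb$.
\end{itemize}
\end{theorem}
By (a), $\Gr$ is locally closed. Passing to the limit in bounded multipliers
also gives the following fact.
\begin{itemize}
\item[(M)] If $(y_k,y_k^\ast)\to(\yb,y^\ast)$ in $\Gr$, then there is
$\nu\in\Lambda(\yb,y^\ast)$ with $I^+(\nu)\subset\I(y_k)$ along a subsequence.
\end{itemize}

For $I\subset\{1,\dots,q\}$ we define
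\[
\Gamma_I:=\{y\in\Gamma\mid g_I(y)=0\},\qquad
r_I(y):=\sum_{i\in I}|g_i(y)|+\sum_{i\notin I}g_i(y)_+,
\]
\[
L_I:=\{v\mid Av\le0,\ A_Iv=0\},\qquad
\overline I:=\{i\mid a_i^Tv=0\ \forall v\in L_I\}.
\]
We call $J$ \emph{facial} if there is a vector $v_J$ with $A_Jv_J=0$ and
$a_i^Tv_J<0$ for $i\notin J$. In that case $L_J$ has nonempty interior in
$\ker A_J$.

\begin{lemma}\label{LemPoly}
\begin{itemize}
\item[(a)] $\overline I$ is the smallest facial set containing $I$, and
$L_{\overline I}=L_I$.
\item[(b)] There is $\delta^I\in\R^q$ with $A^T\delta^I=0$ which vanishes
outside $\overline I$ and is positive on $\overline I\setminus I$.
\item[(c)] If $\lambda,\nu\ge0$ and $A^T\lambda=A^T\nu$, then
$\overline{I^+(\lambda)}=\overline{I^+(\nu)}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For each $i\notin\overline I$ pick $v\in L_I$ with $a_i^Tv<0$. The sum of
these vectors serves as $v_{\overline I}$. If $J\supset I$ is facial, then
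$v_J\in L_I$ and hence $\overline I\subset J$. The last claim is immediate.

(b) For $j\in\overline I\setminus I$ we have $-a_j\in L_I^\circ$. Farkas' lemma
gives an element of $\ker A^T$ that is nonnegative outside $I$ and positive at
$j$. Let $\delta^I$ be the sum of these elements. It vanishes outside
$\overline I$ because $\skalp{\delta^I,Av_{\overline I}}=0$.

(c) We have $L_{I^+(\lambda)}=\{v\mid Av\le0,\ \skalp{A^T\lambda,v}=0\}$.
\end{proof}
Thus $J_0:=\overline{I^+(\lambda)}$ is the same set for all $\lambda\in\Lb$, and
$K=L_{J_0}$.

\section{The active set condition}
The active index sets of the critical directions form the family
\[
\J:=\big\{\{i\mid a_i^Tv=0\}\ \big|\ v\in K\big\}
=\{J\mid J\mbox{ is facial and }J\supset J_0\}.
\]
\begin{definition}
The \emph{active set condition} (ASC) holds at $(\yb,\yba)$ if $\I(y)\in\J$ for
all $(y,y^\ast)\in\Gr$ near $(\yb,\yba)$.
\end{definition}

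We first study a single facial set $J$. Choose $B\subset J$ such that
$(a_i)_{i\in B}$ is a basis of the span of $(a_i)_{i\in J}$, and put
\[
M:=\{y\mid g_B(y)=0\},\qquad \Sigma:=\{y\in M\mid g_i(y)\le0,\ i\notin J\}.
\]
Then $\Gamma_J\subset\Sigma$, and the system defining $\Sigma$ satisfies MFCQ
at $\yb$. By the implicit function theorem, the orthogonal projection of
$y-\yb$ onto $\ker A_J$ is a chart of $M$ near $\yb$. Its inverse $\chi$ is
$C^2$, is analytic if $g$ is, and satisfies
$\chi(\xi)=\yb+\xi+O(\norm\xi^2)$. Near $0\in\ker A_J$ we put
\[
e:=g_J\circ\chi,\qquad S:=\chi^{-1}(\Sigma),\qquad
Z:=\chi^{-1}(\Gamma_J)=\{\xi\in S\mid e(\xi)=0\}.
\]
Note that $e(0)=0$ and $\nabla e(0)=0$. Since $J$ is facial, $\ker A_J$ has a
basis of unit vectors $v_1,\dots,v_s$ with $a_i^Tv_j<0$ for $i\notin J$. The
functions $g_i\circ\chi$, $i\notin J$, decrease along $v_j$ near $0$. Hence
\begin{equation}\label{EqCone}
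\xi+tv_j\in S\quad\mbox{for all small }\xi\in S\mbox{ and small }t\ge0 .
\end{equation}

Statement (a) below is the kind of reduction that constant rank assumptions
produce, cf.\ \cite{AHSS,Ja}. Statement (d) says that $\Gamma_J$ is
identifiable in the sense of \cite{DL}. The passage from identifiability to
linear growth in the proof is a known idea, cf.\ \cite{LT}.

\begin{proposition}\label{PropFace}
Let $J$ be facial and let $\lambda\ge0$ satisfy $I^+(\lambda)=J$. The following
are equivalent.
\begin{itemize}
\item[(a)] $\Gamma_J$ and $\Sigma$ coincide near $\yb$.
\item[(b)] $\dist{y,\Gamma_J}\le Cr_I(y)$ near $\yb$ for every $I$ with
$\overline I=J$.
\item[(c)] $\dist{y,\Gamma_J}^2=o(r_J(y))$ as $y\to\yb$.
\item[(d)] $y\in\Gamma_J$ for all $(y,y^\ast)\in\Gr$ near $(\yb,A^T\lambda)$.
\end{itemize}
\end{proposition}
\begin{proof}
(a)$\Rightarrow$(b). Put $d:=\dist{y,\Gamma_J}$. MFCQ for $\Sigma$ gives
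$d\le Cr_J(y)$. The function $\skalp{\delta^I,g}$ vanishes on $\Gamma_J$ and has
zero gradient at $\yb$, so $\skalp{\delta^I,g(y)}=o(d)$ as $y\to\yb$. Therefore
\[
\sum_{i\in J\setminus I}\delta^I_i(-g_i(y))_+
=\sum_{i\in J\setminus I}\delta^I_ig_i(y)_++\sum_{i\in I}\delta^I_ig_i(y)
-\skalp{\delta^I,g(y)}\le Cr_I(y)+o(d).
\]
The weights on the left are positive. Hence $d\le Cr_J(y)\le Cr_I(y)+o(d)$,
which proves (b).

(b)$\Rightarrow$(d). Suppose that $(y_k,y_k^\ast)\to(\yb,A^T\lambda)$ in $\Gr$
with $y_k\notin\Gamma_J$. By (M) and Lemma \ref{LemPoly}(c) there is $I$ with
$\overline I=J$ and $r_I(y_k)=0$ along a subsequence. This contradicts (b).

(d)$\Rightarrow$(c). Choose $\eta>0$ such that (d) applies when
$\norm{y-\yb}\le2\eta$ and $\norm{y^\ast-A^T\lambda}\le2\eta$. The function
$\psi:=-\lambda^Tg$ is nonnegative on $\Gamma$. Given $y\in\Gamma$, let $y'$
minimize $\psi+\eta\norm{\cdot-y}$ over $\Gamma$. Then
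$\eta\norm{y'-y}\le\psi(y)\le Cr_J(y)$, so $y'\to\yb$ as $y\to\yb$. For $y$ near
$\yb$, Fermat's rule and Theorem \ref{ThGY}(a) provide an element of
$\widehat N_\Gamma(y')$ within distance $\eta$ of $\nabla g(y')^T\lambda$, and
(d) yields $y'\in\Gamma_J$. Thus $\dist{y,\Gamma_J}\le Cr_J(y)$ for
$y\in\Gamma$ near $\yb$. Since $\dist{y,\Gamma}\le Cr_J(y)$ by MSCQ and $r_J$ is
locally Lipschitz, projection onto $\Gamma$ extends this estimate to all $y$
near $\yb$. It implies (c).

(c)$\Rightarrow$(a). We may assume $s\ge1$. Put
$d(\xi):=\dist{\xi,Z}\le\dist{\chi(\xi),\Gamma_J}$. On $S$ we have
$r_J\circ\chi=\norm e_1$, so
\begin{equation}\label{EqSmall}
d(\xi)^2=o(\norm{e(\xi)})\qquad\mbox{as }\xi\to0\mbox{ in }S .
\end{equation}
As $e(\xi)=O(\norm\xi^2)$, this gives $d(\xi)=o(\norm\xi)$ on $S$. Choose
$\theta>0$ such that all matrices $(w_1,\dots,w_s)$ with columns
$w_j\in\ker A_J$, $\norm{w_j-v_j}\le\theta$, have uniformly bounded inverses on
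$\ker A_J$. Then choose a small $\tau>0$ with $d(\xi)\le\frac\theta4\norm\xi$ on
$S\cap\tau\B$.

Suppose that there are $\xi_k'\in S\setminus Z$ with $\xi_k'\to0$. Let $\xi_k$
maximize $d(\cdot)-\frac\theta2\norm{\cdot-\xi_k'}$ over $S\cap\tau\B$, and put
$d_k:=d(\xi_k)$. Comparison with $\xi_k'$ gives
\[
\textstyle\frac\theta2\norm{\xi_k-\xi_k'}<d_k\le\frac\theta4\norm{\xi_k},
\]
so $d_k>0$ and $\norm{\xi_k}\le2\norm{\xi_k'}\to0$. Maximality also gives
$d(\xi)\le d_k+\frac\theta2\norm{\xi-\xi_k}$ on $S\cap\tau\B$. With
$t_k:=4d_k/\theta$ we obtain from \eqref{EqCone} that
$d(\xi_k+t_kv_j)\le3d_k$ for large $k$.

Let $p_k$ and $p_{kj}$ be nearest points in $Z$ to $\xi_k$ and $\xi_k+t_kv_j$.
Then $w_{kj}:=(p_{kj}-p_k)/t_k$ satisfies $\norm{w_{kj}-v_j}\le\theta$, and
\[
0=e(p_{kj})-e(p_k)=t_k\nabla e(p_k)w_{kj}+O(t_k^2),\qquad j=1,\dots,s .
\]
Hence $\nabla e(p_k)=O(d_k)$, and a Taylor expansion at $p_k$ yields
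$e(\xi_k)=O(d_k^2)$. This contradicts \eqref{EqSmall}.
\end{proof}

We call a facial set $J$ \emph{clean} if it has these properties. In view of
(c), this does not depend on the choice of $B$ or $\lambda$.

\begin{theorem}\label{ThClean}
ASC holds at $(\yb,\yba)$ if and only if every $J\in\J$ is clean.
\end{theorem}
\begin{proof}
Assume ASC and let $J\in\J$. Put $\lambda:=\lb+\varepsilon1_J$ with $\lb\in\Lb$
and small $\varepsilon>0$, so that $I^+(\lambda)=J$. Let
$(y_k,y_k^\ast)\to(\yb,A^T\lambda)$ in $\Gr$. By ASC, $\I(y_k)$ is eventually
facial. By (M) and Lemma \ref{LemPoly}(c), along a subsequence it contains a
set $I$ with $\overline I=J$, and so it contains $J$. This proves
Proposition \ref{PropFace}(d).

Conversely, let $(y_k,y_k^\ast)\to(\yb,\yba)$ in $\Gr$ with $\I(y_k)=I$ for all
$k$. By (M), $J:=\overline I$ belongs to $\J$. Since $r_I(y_k)=0$,
Proposition \ref{PropFace}(b) gives $y_k\in\Gamma_J$ for large $k$. Thus
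$I=J\in\J$.
\end{proof}

Under CRCQ the map $g_J$ is locally a function of $g_B$, so every facial set is
clean and ASC holds. The converse is false.

\begin{example}
Let $g(y)=(y_1-y_3,\ -y_1-y_3,\ y_2-y_3,\ -y_2-y_3+y_1y_4)$ on $\R^4$, $\yb=0$
and $\yba=(0,0,-1,0)$. Then $\Lb$ is a segment and $\J=\{\{1,2,3,4\}\}$. Since
$g_1=g_2=g_3=0$ implies $g_4=0$, ASC holds. CRCQ fails, because $\nabla g(y)$
has rank $3$ at $\yb$ and rank $4$ if $y_1\ne0$.
\end{example}

In what follows we write
$E_J(y):=\{\xi\in\R^q\mid\nabla g(y)^T\xi=0,\ \xi_i=0\ (i\notin J)\}$.

\begin{lemma}\label{LemClean}
Let $J$ be facial.
\begin{itemize}
\item[(a)] If $J$ is clean, then $T_{\Gamma_J}(\yb)=L_J$. Moreover,
$\ker\nabla g_J(y)\to\ker A_J$ and $E_J(y)\to E_J(\yb)$ as $y\to\yb$ in
$\Gamma_J$.
\item[(b)] If $g$ is analytic and $T_{\Gamma_J}(\yb)$ has nonempty interior in
$\ker A_J$, then $J$ is clean.
\item[(c)] If $T_{\Gamma_{J_0}}(\yb)$ has nonempty interior in
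$\ker A_{J_0}=K-K$, then
\begin{equation}\label{EqHess}
v^TH_\lambda v=v^TH_\nu v\qquad\forall\lambda,\nu\in\Lb,\ v\in K-K,
\end{equation}
and for every $\lb\in\Lb$
\begin{equation}\label{EqTan}
T_{\Gr}(\yb,\yba)=\{(v,v^\ast)\mid v^\ast\in H_{\lb}v+N_K(v)\}.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
(a) The first claim follows from MFCQ for $\Sigma$. Since $e=0$ on $S$ near $0$,
\eqref{EqCone} gives $\nabla e=0$ there. This means
$\ker\nabla g_B(y)\subset\ker\nabla g_J(y)$ for $y\in\Gamma_J$ near $\yb$. So
$\nabla g_J(y)$ has the same rank as $A_J$, and the kernels of these matrices
and of their transposes converge.

(b) If a component of $e$ did not vanish identically, the lowest nonzero
homogeneous term of its Taylor series would vanish on
$T_Z(0)=T_{\Gamma_J}(\yb)$, hence on an open set. This is impossible. So $e=0$
and $Z=S$ near $0$.

(c) The function $(\lambda-\nu)^Tg$ vanishes on $\Gamma_{J_0}$ and has zero
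gradient at $\yb$. Its Hessian form therefore vanishes on
$T_{\Gamma_{J_0}}(\yb)$, and thus on $K-K$. By polarization,
$(H_\lambda-H_\nu)v\in K^\perp$ for $v\in K$. Since $N_K(v)+K^\perp=N_K(v)$,
formula \eqref{EqTan} follows from Theorem \ref{ThGY}(b).
\end{proof}

\section{Sufficient condition for the equivalence of (MPEC) and (MPCC)}
Let ${\cal C}:=\{(y,\lambda)\mid0\le\lambda\perp g(y)\le0\}$. The first estimate
below is obtained by splitting $\cal C$ into branches, as in \cite{HOS}. The
second is a Hoffman bound that is uniform in $y$, although subfamilies of the
gradients may change rank.

\begin{proposition}\label{PropEst}
Assume ASC and let $\lb\in\Lb$. Then
\begin{equation}\label{EqE1}
\dist{(y,\lambda),{\cal C}}\le C\rho(y,\lambda)
\end{equation}
for all $(y,\lambda)$ near $(\yb,\lb)$, and
\begin{equation}\label{EqE2}
\dist{\lambda,\Lambda(y,y^\ast)}\le C\norm{\nabla g(y)^T\lambda-y^\ast}
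\end{equation}
for all $(y,y^\ast)\in\Gr$ near $(\yb,\yba)$ and all $\lambda\ge0$ near $\lb$.
\end{proposition}
\begin{proof}
For $(y,\lambda)$ near $(\yb,\lb)$, the set $I:=\{i\mid-g_i(y)\le\lambda_i\}$
contains $I^+(\lb)$. So $\overline I\in\J$ is clean. Let
$\lambda'_i:=(\lambda_i)_+$ for $i\in I$ and $\lambda'_i:=0$ otherwise.
Termwise comparison gives $r_I(y)\le\rho(y,\lambda)$ and
$\norm{\lambda-\lambda'}_1\le\rho(y,\lambda)$. Since
$\Gamma_{\overline I}\times\{\lambda'\}\subset\cal C$, estimate \eqref{EqE1}
follows from Proposition \ref{PropFace}(b).

Suppose that \eqref{EqE2} fails with $C=k$ at points
$(y_k,y_k^\ast,\lambda^k)\to(\yb,\yba,\lb)$. Let $\nu^k$ be the projection of
$\lambda^k$ onto $\Lambda(y_k,y_k^\ast)$. By Theorem \ref{ThGY}(a) this sequence
is bounded. Passing to a subsequence, we may assume that $\nu^k\to\nu\in\Lb$,
that $I:=I^+(\nu^k)$ is constant, and that
\[
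\mu^k:=\frac{\lambda^k-\nu^k}{\norm{\lambda^k-\nu^k}}\to\mu .
\]
We have $\norm{\nabla g(y_k)^T\mu^k}\le1/k$, hence $A^T\mu=0$. Because
$I\supset I^+(\nu)$, the set $J:=\overline I$ belongs to $\J$, and
Proposition \ref{PropFace}(b) gives $y_k\in\Gamma_J$ for large $k$. Further,
$\mu_i\ge0$ for $i\notin I$, so $\skalp{\mu,Av_J}=0$ shows $\mu\in E_J(\yb)$.

Fix $\varepsilon>0$ with $1+\varepsilon\skalp{\mu,\delta^I}>0$. By
Lemma \ref{LemClean}(a) there are $\xi^k\in E_J(y_k)$ converging to
$\mu+\varepsilon\delta^I$. For large $k$ they are positive on $J\setminus I$,
and so $\nu^k+t\xi^k\in\Lambda(y_k,y_k^\ast)$ for small $t>0$. The projection
inequality gives $\skalp{\mu^k,\xi^k}\le0$. In the limit we obtain
$1+\varepsilon\skalp{\mu,\delta^I}\le0$, a contradiction.
\end{proof}

\begin{theorem}\label{ThSuff}
Assume ASC at $(\yb,\yba)$. Then the following hold for every $\lb\in\Lb$.
\begin{itemize}
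\item[(a)] The reformulation is faithful at all points of $\Ot$ near
$(\zb,\lb)$.
\item[(b)] MPCC-MSCQ holds at $(\zb,\lb)$ if and only if MPEC-MSCQ holds at
$\zb$.
\item[(c)] MPCC-ACQ holds at $(\zb,\lb)$ if and only if MPEC-ACQ holds at $\zb$.
\end{itemize}
\end{theorem}
\begin{proof}
For $z\in\Omega$ near $\zb$ and $\lambda\ge0$ near $\lb$, estimate \eqref{EqE2}
reads
\begin{equation}\label{EqLift}
\dist{\lambda,\Lambda(y,-\phi(z))}\le C\norm{h(z,\lambda)} .
\end{equation}
Together with Lemma \ref{LemFaith}, this proves (a).

(b) Assume MPEC-MSCQ. Let $(z,\lambda)$ be near $(\zb,\lb)$ and put
$r:=\Rt(z,\lambda)$. By \eqref{EqE1} there is $(y',\lambda')\in\cal C$ within
$Cr$ of $(y,\lambda)$. Since $(y',\nabla g(y')^T\lambda')\in\Gr$, we get
$R(z)\le Cr$. Hence there is $z''\in\Omega$ within $Cr$ of $z$. Then
$\norm{h(z'',\lambda')}\le Cr$, and \eqref{EqLift} gives
$\dist{(z,\lambda),\Ot}\le Cr$.

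Conversely, assume MPCC-MSCQ. For $z$ near $\zb$ let $(y',y'^\ast)$ be a nearest
point to $(y,-\phi(z))$ in $\Gr$. By \eqref{EqE2} with $\lambda=\lb$, there is
$\lambda'\in\Lambda(y',y'^\ast)$ with $\lambda'\to\lb$ as $z\to\zb$. Then
$\dist{z,\Omega}\le\dist{(z,\lambda'),\Ot}\le C\Rt(z,\lambda')\le CR(z)$.

(c) Let $\pi(u,v,\mu):=(u,v)$. For $v\in K$, the cone $N_K(v)$ consists of the
vectors $A^T\mu$ with $\mu$ satisfying \eqref{EqLinMu}. Formula \eqref{EqTan},
which holds by Lemma \ref{LemClean}(a) and (c), thus gives $\pi(\Tt)=\Tl$. It
remains to prove
\[
T_{\Ot}(\zb,\lb)=\Tt\cap\pi^{-1}(T_\Omega(\zb)).
\]
The inclusion $\subset$ is clear. For $(u,v,\mu)$ in the right-hand side, choose
$t_k\downarrow0$ and $z_k=\zb+t_k(u,v)+o(t_k)$ in $\Omega$. Then
$\lb+t_k\mu\ge0$ for large $k$ and $h(z_k,\lb+t_k\mu)=o(t_k)$. By
\eqref{EqLift}, $z_k$ has a multiplier $\lb+t_k\mu+o(t_k)$.
\end{proof}

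\section{Failure of the reformulation without the active set condition}
To recover ASC from (MPCC), the parameter must be able to move the equilibrium.
We call the parameterization \emph{ample} if the system
$\phi(x,\yb)+\yba=0$, $G(x,\yb)\le0$ in the variable $x$ satisfies MFCQ at
$\xb$. If no upper level constraint is active, this means that
$\nabla_x\phi(\zb)$ is surjective. Let
$X(y,y^\ast):=\{x\mid\phi(x,y)+y^\ast=0,\ G(x,y)\le0\}$. For an ample
parameterization, Robinson's stability theorem \cite{Ro} gives
\begin{equation}\label{EqRob}
\dist{x,X(y,y^\ast)}\le C\big(\norm{\phi(x,y)+y^\ast}+\norm{G(x,y)_+}\big)
\end{equation}
for $(x,y,y^\ast)$ near $(\xb,\yb,\yba)$. We can now prove the main result.

\begin{theorem}\label{ThMain}
Let the parameterization be ample and let $\lb\in\Lb$. The following are
equivalent.
\begin{itemize}
\item[(i)] ASC holds at $(\yb,\yba)$.
\item[(ii)] The reformulation is faithful at all points of $\Ot$ near
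$(\zb,\lb)$.
\item[(iii)] MPCC-MSCQ holds at $(\zb,\lb)$.
\item[(iv)] $\dist{(z,\lambda),\Ot}\le\omega(\Rt(z,\lambda))$ near $(\zb,\lb)$
for some function $\omega$ with $\omega(r)=o(\sqrt r)$ as $r\downarrow0$.
\end{itemize}
In particular, (ii)--(iv) hold either for all $\lb\in\Lb$ or for none. Further,
the reformulation is faithful at all points of $\{\zb\}\times\Lb$ if and only
if $J_0$ is clean.
\end{theorem}
\begin{proof}
Applying \eqref{EqRob} at a nearest point to $(y,-\phi(z))$ in $\Gr$ proves
MPEC-MSCQ. Hence (i) implies (ii) and (iii) by Theorem \ref{ThSuff}. Clearly
(iii) implies (iv).

For the converses we fix $J\in\J$ and show that it is clean. Put
$\lambda:=\lb+\varepsilon1_J$. By \eqref{EqRob} there is
$\hat x\in X(\yb,A^T\lambda)$ with $\norm{\hat x-\xb}\le C\varepsilon$, and
$(\hat x,\yb,\lambda)\in\Ot$. We fix $\varepsilon>0$ so small that
\eqref{EqRob} is valid around $(\hat x,\yb,A^T\lambda)$ and that (ii) or (iv),
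respectively, is valid around $(\hat x,\yb,\lambda)$.

Assume (ii), and let $(y_k,y_k^\ast)\to(\yb,A^T\lambda)$ in $\Gr$. By
\eqref{EqRob} there are $x_k\in X(y_k,y_k^\ast)$ with $x_k\to\hat x$. Then
$(x_k,y_k)\in\Omega$, and Lemma \ref{LemFaith} provides multipliers in
$\Lambda(y_k,y_k^\ast)$ converging to $\lambda$. They are eventually positive on
$J$, so $y_k\in\Gamma_J$. This is Proposition \ref{PropFace}(d).

Assume (iv). By \eqref{EqRob} there are $x(y)\in X(y,\nabla g(y)^T\lambda)$ with
$x(y)\to\hat x$ as $y\to\yb$. For $y$ near $\yb$ we have
$\Rt(x(y),y,\lambda)=r_J(y)$. A nearest point to $(x(y),y,\lambda)$ in $\Ot$ has
its multiplier positive on $J$, so its $y$-component lies in $\Gamma_J$. Hence
$\dist{y,\Gamma_J}\le\omega(r_J(y))$, which gives
Proposition \ref{PropFace}(c).

We turn to the last assertion. By Lemma \ref{LemPoly}(b), the multipliers
$\lambda\in\Lb$ with $I^+(\lambda)=J_0$ are dense in $\Lb$. Fix one of them. If
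the reformulation is faithful at $(\zb,\lambda)$, the argument for (ii) with
$\hat x=\xb$ shows that $J_0$ is clean. Conversely, let $J_0$ be clean and let
$z_k\to\zb$ in $\Omega$. Then $y_k\in\Gamma_{J_0}$ for large $k$, and along a
subsequence $z_k$ has multipliers $\nu^k\to\nu\in\Lb$. By
Lemma \ref{LemClean}(a) there are $\xi^k\in E_{J_0}(y_k)$ with
$\xi^k\to\lambda-\nu$. For large $k$, the vectors $\nu^k+\xi^k$ are multipliers
for $z_k$, and they converge to $\lambda$. So the limit relation of
Lemma \ref{LemFaith} holds for $\lambda$, and by density for all of $\Lb$.
\end{proof}

The Abadie condition can be treated under a weaker assumption, which also
covers \cite[Example 1]{GY}. We call the parameterization \emph{weakly ample at}
$\lb$ if $\nabla_x\phi(\zb)\R^n+K^\perp=\R^m$ and there is $(\hat u,\hat v)$ with
\[
A\hat v=0,\qquad \nabla\phi(\zb)(\hat u,\hat v)+H_{\lb}\hat v\in K^\perp,\qquad
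\nabla G_i(\zb)(\hat u,\hat v)<0\ \mbox{ whenever }G_i(\zb)=0 .
\]
An ample parameterization has this property at every $\lb$, with $\hat v=0$.

\begin{theorem}\label{ThAbadie}
Let the parameterization be weakly ample at $\lb\in\Lb$ and let MPCC-ACQ hold
at $(\zb,\lb)$. Then \eqref{EqHess} and \eqref{EqTan} hold. If $g$ is analytic,
then ASC holds. Consequently, for analytic $g$ and an ample parameterization,
MPCC-ACQ at $(\zb,\lb)$ is equivalent to (i)--(iv) of Theorem \ref{ThMain}.
\end{theorem}
\begin{proof}
By Lemma \ref{LemClean} and Theorem \ref{ThClean} it suffices to show that
$T_{\Gamma_J}(\yb)$ has nonempty interior in $\ker A_J$ for each $J\in\J$. Let
$O\subset L_J$ be nonempty, bounded and open in $\ker A_J$. For $v\in O$ there
is $u$, bounded uniformly in $v$, such that
\[
\nabla\phi(\zb)(u,v)+H_{\lb}v+A^T1_{J\setminus J_0}\in K^\perp .
\]
For one large $t$, independent of $v$, the pair
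$(u',v'):=(u,v)+t(\hat u,\hat v)$ satisfies this inclusion and \eqref{EqLinG},
and $v'\in L_J$. Since $K^\perp$ is spanned by $(a_i)_{i\in J_0}$, we obtain
$\nabla\phi(\zb)(u',v')+H_{\lb}v'+A^T\mu=0$ for some $\mu$ that equals $1$ on
$J\setminus J_0$ and $0$ outside $J$. After adding a large multiple of
$\delta^{I^+(\lb)}$, we have $\mu_i>0$ for all $i\in J\setminus I^+(\lb)$.

Now $(u',v',\mu)\in\Tt=T_{\Ot}(\zb,\lb)$. In any sequence of feasible points
generating this tangent, the multipliers are eventually positive on $J$. So
$v'\in T_{\Gamma_J}(\yb)$, that is, $O+t\hat v\subset T_{\Gamma_J}(\yb)$.
\end{proof}

According to \cite[Proposition 5]{GY}, nonunique multipliers rule out
MPCC-MFCQ. The next result shows that, under weak ampleness and for
$K\ne\{0\}$, they rule out every sufficient condition for MPCC-ACQ that uses
finitely many derivatives at the reference point.

\begin{corollary}
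Let $g$ be $C^k$ with $k\ge2$ and satisfy MFCQ at $\yb$. Assume that $\Lb$ is
not a singleton and that $K\ne\{0\}$. Then there is a polynomial map $\tilde g$,
with the same derivatives as $g$ at $\yb$ up to order $k$, for which MPCC-ACQ
fails at every multiplier where the parameterization is weakly ample.
\end{corollary}
\begin{proof}
For $J=J_0$ the assumptions give $B\ne J$ and $\dim M\ge1$. Let $\tilde g$ be
the Taylor polynomial of $g$ of order $k$. If $J_0$ is clean for $\tilde g$, add
$\norm{y-\yb}^{2k}$ to one component with index in $J_0\setminus B$. This leaves
$\Sigma$ unchanged and reduces $\Gamma_{J_0}$ locally to $\{\yb\}$. In either
case MFCQ holds and ASC fails, so Theorem \ref{ThAbadie} applies.
\end{proof}

The Guignard condition may hold for a particular problem without ASC, see
Example \ref{ExGY}. For analytic $g$, however, it cannot hold for all
well-behaved problems with that lower level.

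\begin{theorem}\label{ThGuignard}
Let $g$ be analytic, let ASC fail at $(\yb,\yba)$ and let $\lb\in\Lb$. Then
arbitrarily close to $\lb$ there is $\lambda\ge0$ such that, for suitable $c>0$
and $b\in\R^m$, the problem
\[
\min_{x\in\R,\ y}\ -x\quad\mbox{s.t.}\quad
0\in c(y-\yb)-A^T\lambda-xb+\widehat N_\Gamma(y)
\]
has the following properties. MPEC-MSCQ holds at $(0,\yb)$, and
$T_\Omega(0,\yb)$ contains a direction of strict descent. Yet $(0,\yb,\lambda)$
is a local solution of (MPCC), and MPCC-GCQ fails there.
\end{theorem}
\begin{proof}
Take $J\in\J$ that is not clean, and put $\lambda:=\lb+\varepsilon1_J$ and
$y^\ast:=A^T\lambda$. Then $K(\yb,y^\ast)=L_J$. By Lemma \ref{LemClean}(b) there
is $v\in L_J\setminus T_{\Gamma_J}(\yb)$. Theorem \ref{ThGY}(b) provides $v^\ast$
and, for small $x>0$, points
\[
(y_x,y_x^\ast)=(\yb,y^\ast)+x(v,v^\ast)+o(x)\in\Gr .
\]
Let $(y,\zeta)$ and $(y',\zeta')$ be points of $\Gr$ near $(\yb,y^\ast)$, with
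bounded multipliers $\nu$ and $\nu'$. Expanding $\nu^Tg(y')\le0$ at $y$ and
$\nu'^Tg(y)\le0$ at $y'$, and adding, we get a constant $c_0>0$ with
\begin{equation}\label{EqHypo}
\skalp{\zeta-\zeta',y-y'}\ge-c_0\norm{y-y'}^2 .
\end{equation}
Choose $c>c_0$ such that $c\,{\rm Id}+H_\nu$ is positive definite for
$\nu=\lambda$ and for all extreme points $\nu$ of $\Lambda(\yb,y^\ast)$. Put
$b:=cv+v^\ast$. MPEC-MSCQ holds by Theorem \ref{ThGY}(c), and therefore
$(1,v)\in\Tl=T_\Omega(0,\yb)$.

Let $(x,y)\in\Omega$ be near $(0,\yb)$ with $x>0$. Then
$-\phi(x,y)-y_x^\ast=-c(y-y_x)+o(x)$, and \eqref{EqHypo} gives $y-y_x=o(x)$.
Thus $y=\yb+xv+o(x)$, which is not in $\Gamma_J$ for small $x$. On the other
hand, all points of $\Ot$ near $(0,\yb,\lambda)$ have $y\in\Gamma_J$. They must
therefore have $x\le0$. This proves local optimality and
$(1,0,0)\in T_{\Ot}(0,\yb,\lambda)^\circ$.

Finally, let $v'$ minimize $\frac12w^T(c\,{\rm Id}+H_\lambda)w-b^Tw$ over
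$w\in L_J$. The optimality condition gives $\mu$ with $(1,v',\mu)\in\Tt$. Hence
$(1,0,0)\notin(\Tt)^\circ$.
\end{proof}

Estimate \eqref{EqE1} is the calmness condition used in \cite{HOS} to estimate
the limiting coderivative of $\widehat N_\Gamma$ in the absence of LICQ. Our
results show that, at a single multiplier, it already forces an exact formula
of the type known for polyhedral sets \cite{DR}. For formulas under
2-regularity assumptions we refer to \cite{GO}.

\begin{corollary}
Suppose that \eqref{EqE1} holds near $(\yb,\lb)$ for one $\lb\in\Lb$. Then ASC
holds at all points of $\Gr$ near $(\yb,\yba)$, and
\[
N_{\Gr}(\yb,\yba)=\bigcup_{J,J'\in\J,\ J\subset J'}
\{(w^\ast,w)\mid w\in K_{J,J'},\ w^\ast+H_{\lb}w\in K_{J,J'}^\circ\},
\]
where $K_{J,J'}:=\{v\mid A_Jv=0,\ A_{J'}v\le0\}$.
\end{corollary}
\begin{proof}
For $\phi(x,y)=-x$, $\xb=\yba$ and no $G$, estimate \eqref{EqE1} is equivalent
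to MPCC-MSCQ. So ASC holds at $(\yb,\yba)$ by Theorem \ref{ThMain}. By
\eqref{EqE2}, nearby points of $\Gr$ have multipliers near $\lb$. Since
\eqref{EqE1} and lower level MSCQ are valid around them too, ASC holds at these
points.

Let $(y_k,y_k^\ast)\to(\yb,\yba)$ in $\Gr$, and choose multipliers
$\lambda^k\to\lb$. Along a subsequence, $J':=\I(y_k)\in\J$ and
$I:=I^+(\lambda^k)$ are constant. Then $J:=\overline I\in\J$ and $J\subset J'$.
Adding to $\lambda^k$ small multiples of elements of $E_J(y_k)$ that converge to
$\delta^I$, we may assume $I^+(\lambda^k)=J$. The critical cone at
$(y_k,y_k^\ast)$ is then
$K_k=\{v\mid\nabla g_J(y_k)v=0,\ \nabla g_{J'}(y_k)v\le0\}$. Taking polars in
\eqref{EqTan} at $(y_k,y_k^\ast)$ gives
\[
\widehat N_{\Gr}(y_k,y_k^\ast)=\{(w^\ast,w)\mid w\in K_k,\
w^\ast+\nabla^2\skalp{\lambda^k,g}(y_k)w\in K_k^\circ\}.
\]
Lemma \ref{LemClean}(a) and the strict inequalities satisfied by $v_J$ yield
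$K_k\to K_{J,J'}$. The polars converge as well \cite[Corollary 11.35]{RW}. So
the regular normal cones converge to the set indexed by $(J,J')$. Every pair
$J\subset J'$ in $\J$ arises in this way: take $y_k=\chi(v_{J'}/k)$, with $\chi$
belonging to $J'$, and $y_k^\ast=\nabla g(y_k)^T(\lb+1_J/k)$.
\end{proof}

The following examples mark the limits of Theorems \ref{ThMain} and
\ref{ThAbadie}.

\begin{example}
In (a)--(c) let $\phi(x,y)=-x$, $\yb=0$ and $\xb=\yba=(0,\dots,0,1)$. In each
case $\J=\{\{1,2\}\}$ and ASC fails.

(a) \emph{The exponent $1/2$ is sharp.} For $g(y)=(y_2,\ y_2+y_1^2)$ and
$\lambda$ near $(\frac12,\frac12)$ we have
$\rho(y,\lambda)=|y_2|+|y_2+y_1^2|$. Hence
$\dist{\cdot,\Ot}\le C\Rt^{1/2}$ locally.

(b) \emph{Analyticity cannot be replaced by smoothness.} Let
$g(y)=(y_2,\ y_2+\exp(-y_1^{-2})\sin(1/y_1))$, extended continuously to $y_1=0$.
Then $T_{\Gamma_{\{1,2\}}}(\yb)=K$. Since
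$\Gamma_{\{1,2\}}\times\R^2_+\subset\cal C$, MPCC-ACQ holds at every multiplier.

(c) \emph{Ampleness cannot be omitted.} Let $g(y)=(y_3,\ y_3+y_1y_2)$ and
$G=(y_2,-y_2)$. Locally, $\Ot$ is given by $y_2=y_3=0$, $\lambda\ge0$ and
$x=\nabla g(y)^T\lambda$. The violation of these conditions is at most $C\Rt$,
so MPCC-MSCQ holds at every multiplier. For $\theta\in[0,1]$ and $t\ne0$, the
point $x=(0,\theta t,1)$, $y=(t,0,0)$ is feasible and has only the multiplier
$(1-\theta,\theta)$. So the reformulation is faithful at no point of
$\{\zb\}\times\Lb$.

(d) \emph{It matters that $g$ does not depend on $x$.} Consider the lower level
constraints $y\le x_1$, $y\le-x_1$ with $\phi=-x_2$ at $\xb=(0,1)$, $\yb=0$. The
KKT system is polyhedral and so satisfies MSCQ. For $x_1\ne0$ the multiplier is
$(0,x_2)$ or $(x_2,0)$, according to the sign of $x_1$, and faithfulness fails.
\end{example}

\begin{example}[Example 1 of \cite{GY} revisited]\label{ExGY}
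Here $g(y)=(y_3+\frac12y_1^2,\ y_3+\frac12y_2^2)$,
$\phi=(y_1-x_1,\ y_2-x_2,\ -1)$, $G=(-x_1-2x_2,\ -2x_1-x_2)$ and $\zb=0$. We have
$K=\R^2\times\{0\}$, $\Lb=\{\lambda\ge0\mid\lambda_1+\lambda_2=1\}$ and
$H_\lambda={\rm diag}(\lambda_1,\lambda_2,0)$. The parameterization is weakly
ample at every $\lambda\in\Lb$, with $\hat u=(1,1)$ and
$\hat v=(\frac1{1+\lambda_1},\frac1{1+\lambda_2},0)$. Since \eqref{EqHess} fails,
Theorem \ref{ThAbadie} shows that MPCC-ACQ fails at every multiplier, without
any computation of the solution map.

No other $C^2$ description of $\Gamma$ with MSCQ satisfies ASC. Indeed, for such
a description \eqref{EqTan} would make $T_{\Gr}(\yb,\yba)$ a subspace. But by
Theorem \ref{ThGY}(b) this cone contains $(v,v)$ for $v=(1,0,0)$ and
$v=(0,1,0)$, and not for $v=(2,1,0)$.

Finally, if we take $\phi=-x$ with $\xb=(0,0,1)$ and drop $G$, then MPCC-GCQ
holds at every multiplier, because the convex hull of
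$T_{\Gamma_{\{1,2\}}}(\yb)=\{v\in K\mid v_1=\pm v_2\}$ is $K$. Thus ACQ cannot be
weakened to GCQ in Theorem \ref{ThAbadie}.
\end{example}

\begin{thebibliography}{99}
\bibitem{AHO} L. Adam, R. Henrion and J. Outrata, On M-stationarity conditions
in MPECs and the associated qualification conditions, Math. Program. 168
(2018), 229--259.
\bibitem{AHSS} R. Andreani, G. Haeser, M. L. Schuverdt and P. J. S. Silva, Two
new weak constraint qualifications and applications, SIAM J. Optim. 22 (2012),
1109--1135.
\bibitem{Be} M. Benko, On inner calmness*, generalized calculus, and derivatives
of the normal cone mapping, J. Nonsmooth Anal. Optim. 2 (2021), 5881.
\bibitem{BGYZZ} M. Benko, H. Gfrerer, J. J. Ye, J. Zhang and J. Zhou,
Second-order optimality conditions for optimization problems with generalized
equation constraints, arXiv:2604.25044.
\bibitem{BM} M. Benko and P. Mehlitz, On implicit variables in optimization
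theory, J. Nonsmooth Anal. Optim. 2 (2021); arXiv:2008.08677.
\bibitem{DD} S. Dempe and J. Dutta, Is bilevel programming a special case of a
mathematical program with complementarity constraints?, Math. Program. 131
(2012), 37--48.
\bibitem{DR} A. L. Dontchev and R. T. Rockafellar, Characterizations of strong
regularity for variational inequalities over polyhedral convex sets, SIAM J.
Optim. 6 (1996), 1087--1105.
\bibitem{DL} D. Drusvyatskiy and A. S. Lewis, Optimality, identifiability, and
sensitivity, Math. Program. 147 (2014), 467--498.
\bibitem{GO} H. Gfrerer and J. V. Outrata, On computation of limiting
coderivatives of the normal-cone mapping to inequality systems and their
applications, Optimization 65 (2016), 671--700.
\bibitem{GY} H. Gfrerer and J. J. Ye, New constraint qualifications for
mathematical programs with equilibrium constraints via variational analysis,
SIAM J. Optim. 27 (2017), 842--865; arXiv:1611.07891.
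\bibitem{GY2} H. Gfrerer and J. J. Ye, New sharp necessary optimality conditions
for mathematical programs with equilibrium constraints, Set-Valued Var. Anal.
28 (2020), 395--426.
\bibitem{HOS} R. Henrion, J. Outrata and T. Surowiec, On the co-derivative of
normal cone mappings to inequality systems, Nonlinear Anal. 71 (2009),
1213--1226.
\bibitem{Ja} R. Janin, Directional derivative of the marginal function in
nonlinear programming, Math. Programming Stud. 21 (1984), 110--126.
\bibitem{LT} A. S. Lewis and T. Tian, Identifiability, the KL property in metric
spaces, and subgradient curves, Found. Comput. Math. 25 (2025).
\bibitem{Ro} S. M. Robinson, Stability theory for systems of inequalities, Part
II: Differentiable nonlinear systems, SIAM J. Numer. Anal. 13 (1976), 497--513.
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, Variational Analysis,
Springer, Berlin, 1998.
\end{thebibliography}
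\end{document}
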